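# Testable Causal Abstractions: A Complete Calculus for Coarse-Grained Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal variables are nearly always coarse descriptions of a finer system. Abstraction theory justifies causal inference on such variables through the abstract invariance condition (AIC), a property of unobserved mechanisms. Its testable counterpart, the interventional AIC, asks only that all implementations of a high-level intervention have the same high-level effect. In this paper, we determine which inferences this condition supports. The high-level variables need not form a structural causal model, and the back-door and front-door formulas can both fail. What survives is a factorization in which c-components are replaced by strongly connected components that mix bidirected edges with edges leaving compressed variables. We prove that this factorization accounts for all equality constraints. It also yields a sound and complete algorithm for identifying causal effects and path-specific counterfactuals from observations and experiments. We then characterize the diagrams in which conditional invariance implies interventional invariance, answering a question of Xia and Bareinboim (2024). Finally, we give a condition, checkable from the available distributions, under which compression preserves every identifiable effect, and we construct the unique coarsest abstraction satisfying it.

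## 1 Introduction

People reason about causes with coarse concepts. A physician asks whether antibiotics help without naming the drug. An economist asks what public spending does without listing the purchases. Such questions are considered legitimate when the omitted detail makes no difference, that is, when every way of carrying out the intervention has the same effect. Once this is granted, it is customary to treat the coarse variables like any others, drawing a causal diagram and applying the do-calculus (Pearl 2009).

The theory of causal abstractions examines this practice by relating structural causal models (SCMs) at different granularities (Rubenstein et al. 2017; Beckers and Halpern 2019). Xia and Bareinboim (2024), henceforth XB, turned it into a theory of inference. They group low-level variables into clusters and compress the values of each cluster with a function $\tau$. They then prove that identification across the abstraction is equivalent to classical identification in the cluster diagram. Their theorem assumes the abstract invariance condition (AIC), which constrains each mechanism at every value of the exogenous variables. Without further information, only a one-to-one $\tau$ is guaranteed to satisfy it (XB, Prop. 5).

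XB therefore propose two weaker conditions on the lower layers of the causal hierarchy, the *interventional* and the *conditional* AIC (their App. D.2). They leave open which inferences these support. They also suggest that the second should almost always imply the first, which would generalize the Causal Coarsening Theorem of Chalupka, Perona, and Eberhardt (2015). Later work drops invariance altogether by changing the meaning of a high-level intervention (Xia and Bareinboim 2025). App. B discusses these and other earlier results.

The interventional AIC is the informal requirement of our first paragraph. No high-level model can reproduce all low-level interventions without it. The open question is therefore a basic one: which rules of causal inference hold for variables whose interventions are unambiguous?

They are not the usual rules. As an example, suppose that ten antibiotics perform identically in every randomized trial, because each cures one of ten equally common strains. Physicians match the drug to the strain. The choice of drug is irrelevant in every trial, yet it determines the cure rate in practice. The front-door formula can then overstate the cure rate under treatment tenfold (Ex. 1).

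Our contributions are as follows. In Sec. 2, we find all equality constraints that the interventional AIC imposes on the high level, and the diagrams for which it guarantees a high-level SCM. In Sec. 3, we state the main result, a complete solution of the abstract identification problem under this condition. In Sec. 4, we settle the coarsening question and show how to obtain a lossy $\tau$ from data without losing any identifiable effect. All proofs are in App. A.

### 1.1 Preliminaries

We fix an admissible intervariable clustering and treat each cluster as one variable with a finite domain. The clusters are $V=\{1,\dots,n\}$. The cluster diagram (C-DAG) $\mathcal G$ is an acyclic graph on $V$ with directed and bidirected edges. An SCM is *compatible* with $\mathcal G$ if each mechanism $f_i$ reads only the parents $pa(i)$ and exogenous variables, the exogenous variables $U$ are independent, and two clusters share one only if a bidirected edge joins them. All SCMs are recursive, and they are compatible with $\mathcal G$ unless we say otherwise.

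An SCM is *noisy* if each cluster has a private exogenous variable, and the probability $k_i(v_i\mid v_{pa(i)},u)$ of each value, given the parents and the other exogenous variables, is bounded below by a positive constant.

For $S\subseteq V$, a *sink* of $S$ is a member with no child in $S$. The set $An_S(Y)$ consists of the members of $S$ with a directed path to $Y$ inside $S$, and $De(a)$ is the set of descendants of $a$. Both allow paths of length zero. A set $B$ is *ancestral* in $S$ if $An_S(B)=B$. The *c-components* of $S$ are its connected components under bidirected edges, and $S$ is *c-connected* if it has exactly one. The *c-factor* of $S$ is

$$Q[S](v)=P(v_S\mid do(v_{V\setminus S}))=\mathbb E\prod_{i\in S}\mathbf 1\{f_i(v_{pa(i)},U)=v_i\}.\tag{1}$$

The following properties are immediate from Eq. 1.

**Fact 1** (Tian and Pearl 2002). $Q[S]$ depends only on $v_{S\cup pa(S)}$. If $j$ is a sink of $S$, then $\sum_{v_j}Q[S]=Q[S\setminus\{j\}]$. If $R$ and $T$ are disjoint and no bidirected edge joins them, then $Q[R\cup T]=Q[R]\,Q[T]$. ∎

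A constructive abstraction function $\tau=(\tau_i)$ maps the domain of each cluster onto a high-level domain $\mathcal H_i$. We write $h=\tau(v)$. We fix a set $\Lambda\subseteq V$ of clusters that may be compressed, so that $\tau_i$ is one-to-one for $i\notin\Lambda$.

**Definition 1** (Invariance Conditions; XB, Def. 8 and App. D.2). A low-level SCM $\mathcal M_L$ satisfies, with respect to $\tau$,

1. the *AIC* if $\tau_i(f_i(v_{pa(i)},u))$ depends on $v$ only through $\tau(v)$, for all $i$ and $u$;
2. the *interventional AIC* if $P(\tau(V)\mid do(x))$ depends on $x$ only through $\tau(x)$, for all $X\subseteq V$;
3. the *conditional AIC* if $P(\tau(V)\mid x)$ depends on $x$ only through $\tau(x)$, for all $X\subseteq V$. ∎

For a function $F(v)$, let $\langle F\rangle_B(v)$ be the sum of $F(v')$ over all $v'$ that agree with $v$ outside $B$ and satisfy $\tau(v')=\tau(v)$. We call this *lumping* $B$. The function $F$ is *invariant in $a$* if it depends on $v_a$ only through $\tau_a(v_a)$.

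## 2 Abstractions of the Interventional Layer

Call $(\mathcal M_L,\tau)$ an *invariant pair* if it satisfies the interventional AIC. For such a pair,

$$q[S](h)=\langle Q[S]\rangle_S(v),\qquad \tau(v)=h,$$

is well defined. It is the distribution of the high-level variables in $S$ when all others are set by intervention. We call $q=(q[S])_{S\subseteq V}$ the *high-level family*. An SCM $\mathcal M_H$ is $\mathcal L_2$-$\tau$ consistent with $\mathcal M_L$, in the sense of XB, exactly when its c-factors equal $q$. Such an SCM need not exist.

**Example 1.** A patient carries an unobserved strain $U$, uniform on $\{1,\dots,10\}$. The prescription is $X=(H_X,R_X)$, where $H_X$ is an independent fair coin indicating whether to treat, and $R_X=U$ names the matching drug. The intake is $M=(H_M,R_M)$, where $R_M=R_X$, and $H_M=H_X$ except for an independent flip of probability $0.1$. Recovery is $Y=H_M\cdot\mathbf 1\{R_M=U\}$. The diagram is the front-door graph $X\to M\to Y$, $X\leftrightarrow Y$. Let $\tau$ discard the drug names.

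If $X$ or $M$ is set by intervention, then $R_M$ is a constant. The event $R_M=U$ then has probability $0.1$, independently of $(H_X,H_M)$ and whichever drug was chosen. The interventional AIC therefore holds, and
$$P(Y=1\mid do(H_X=1))=0.09.$$

Without intervention $Y=H_M$, so the front-door formula on the high-level variables returns $0.9$. Moreover, $P(H_X=1,Y=1)=0.45$, while every SCM satisfies $P(x,y)\le P(y\mid do(x))$. No SCM with any diagram matches both quantities, contrary to a remark in XB (App. D.2). ∎

### 2.1 The Abstract Factorization

In Ex. 1, discarded information travels along $X\to M\to Y$ and is compared with a copy shared through $X\leftrightarrow Y$. An intervention on $X$ or $M$ breaks this cycle and hides the information. The next definition captures all such cycles.

**Definition 2** ($\Lambda$-Components). Draw an arc $a\rightsquigarrow b$ if $a\leftrightarrow b$, or if $a\to b$ and $a\in\Lambda$. The *$\Lambda$-components* of $S\subseteq V$ are the strongly connected components of the arcs inside $S$. The set $S$ is *$\Lambda$-connected* if it has exactly one. ∎

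A bidirected edge gives arcs in both directions, so each $\Lambda$-component is a union of c-components. The two notions agree when $\Lambda=\emptyset$.

**Theorem 1** (Abstract Factorization). The high-level family of every invariant pair satisfies the following rules.

- **(R1)** $q[\emptyset]=1$, and $q[S]$ depends only on $h_{S\cup pa(S)}$.
- **(R2)** $\sum_{h_j}q[S]=q[S\setminus\{j\}]$ for every sink $j$ of $S$.
- **(R3)** $q[S]=\prod_T q[T]$, where $T$ ranges over the $\Lambda$-components of $S$.

Conversely, suppose that all $|\mathcal H_i|\ge2$, and let $\mathcal M_0$ be any noisy SCM on the high-level domains. Every solution of R1–R3 sufficiently close to the c-factors of $\mathcal M_0$ is the high-level family of a noisy invariant pair. Every polynomial identity that holds for all invariant pairs with these high-level domains holds for all real solutions of R1–R3. ∎

In words, the three rules are sound, and there is no further equality to be found. They cannot be expressed by adding edges to $\mathcal G$. In Ex. 1, where $\Lambda=\{X,M\}$, they give $q[\{X,M\}]=q[\{X\}]\,q[\{M\}]$ and $q[\{M,Y\}]=q[\{M\}]\,q[\{Y\}]$. A diagram that imposes both identities has no bidirected edge at $M$. It then also imposes $q[V]=q[\{M\}]\,q[\{X,Y\}]$, which is false in the example.

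### 2.2 Existence of a High-Level Model

XB (Prop. 2) determine when a counterfactually consistent high-level SCM exists. On the interventional layer, the answer depends on the diagram.

**Theorem 2** (Interventional Abstraction Conditions). The following are equivalent for $(\mathcal G,\Lambda)$.

1. No edge $a\to b$ with $a\in\Lambda$ has both ends in one $\Lambda$-component of $V$.
2. Every invariant pair has an $\mathcal L_2$-$\tau$ consistent high-level SCM compatible with $\mathcal G$.
3. Every invariant pair has an $\mathcal L_2$-$\tau$ consistent high-level SCM with some diagram. ∎

SCMs are thus not closed under abstraction, even when every high-level intervention is unambiguous. Many inferences nevertheless remain possible, as we show next.

## 3 Inferences Across Testable Abstractions

Let $\mathbb A$ be a collection of subsets of $V$. For each $A\in\mathbb A$ we are given $q[A]$, the high-level result of the experiment on $V\setminus A$, at all values of the intervention. Observational data correspond to $A=V$. The query is $P(\tau(Y)\mid do(x))$, for disjoint $X,Y\subseteq V$.

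**Definition 3** (Abstract Identification). A query is *$\tau$-ID under the interventional AIC* from $(\mathcal G,\Lambda,\mathbb A)$ if any two invariant pairs with the same high-level domains, and the same strictly positive $q[A]$ for all $A\in\mathbb A$, agree on the query. ∎

**Definition 4** (Closure). Let $S\subseteq A$ be $\Lambda$-connected. Starting from $T=A$, alternately replace $T$ by $An_T(S)$ and by the $\Lambda$-component of $T$ containing $S$. The set at which this process stops is the *closure* $cl_A(S)$. ∎

**Theorem 3** (Soundness and Completeness). Let $N=An_{V\setminus X}(Y)$. The effect $P(\tau(Y)\mid do(x))$ is $\tau$-ID under the interventional AIC if and only if, for every $\Lambda$-component $S$ of $N$, there is $A\in\mathbb A$ with $S\subseteq A$ and $cl_A(S)=S$. In that case, Alg. 1 returns the effect.

Otherwise, there is a noisy invariant pair whose high-level data are matched exactly by an SCM that is compatible with $\mathcal G$ and gives the wrong effect. ∎

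> **Algorithm 1: Identification under the interventional AIC.**
>
> **Input:** $\mathcal G$, $\Lambda$, sets $X$ and $Y$, and data $(q[A])_{A\in\mathbb A}$.
>
> 1. Set $N\gets An_{V\setminus X}(Y)$.
> 2. For each $\Lambda$-component $S$ of $N$, find $A\in\mathbb A$ with $S\subseteq A$ and $cl_A(S)=S$. If there is none, return FAIL.
> 3. Compute each $q[S]$ from $q[A]$ along the steps of Def. 4. Pass to an ancestral subset by summing out the other variables. Pass from $T$ to a $\Lambda$-component $C$ by
> $$q[C]=\prod_{i\in C}\frac{q[T_{\le i}]}{q[T_{<i}]},\tag{2}$$
> where $T_{\le i}$ and $T_{<i}$ are initial segments of $T$ in a topological order.
> 4. Return $\sum_{h_{N\setminus Y}}\prod_S q[S]$.

The criterion can be checked in time polynomial in $n$ and $|\mathbb A|$. With $\Lambda=\emptyset$, it reduces to the classical one (Shpitser and Pearl 2006; Huang and Valtorta 2006; Lee, Correa, and Bareinboim 2019; Kivva et al. 2022).

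The theorem also says when a neural causal model trained on compressed data can be trusted. Its c-factors satisfy R1–R3, so an exact fit gives the right answer whenever the criterion holds. When only the classical criterion holds, all exact fits agree with one another, and they can all be wrong.

**Example 2.** Take observational data and the effect of $X$ on $Y$.

- In the front-door graph, the effect is $\tau$-ID if and only if at most one of $X$ and $M$ is in $\Lambda$. If both are, then $cl_V(\{Y\})=V$.
- In the graph $Z\to X\to Y$, $Z\leftrightarrow Y$, the set $\{Z\}$ satisfies the back-door criterion. The effect is $\tau$-ID if and only if at most one of $Z$ and $X$ is in $\Lambda$.
- In the graph $X\to Y\leftarrow Z$, $Z\leftrightarrow X$, adjustment for $Z$ is valid for every $\Lambda$.

Two diagrams with the same adjustment formula can therefore behave differently under abstraction. ∎

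Although the interventional AIC concerns only Layer 2, it also supports some counterfactual inferences. An *edge intervention* $\sigma$ selects a set of directed edges and a value $x_e$ for each selected edge $e=(a\to b)$. The mechanism $f_b$ then reads $x_e$ in place of $V_a$ (Shpitser and Tchetgen Tchetgen 2016). This covers $P(Y_{x,M_{x'}})$ from mediation analysis, and $P(Y_x,X)$, which gives the effect of treatment on the treated.

We require values on edges leaving one cluster to be identical whenever $\tau$ merges them. A query $P(\tau(Y_\sigma))$ specifies the selected edges and which of their values are equal. As in Def. 3, it is $\tau$-ID if the data determine it for all domains and all high-level values with this pattern.

Let $\mathcal G_\sigma$ be $\mathcal G$ without the selected edges. Following Shpitser (2013), call a set $T$ *recanting* if some selected edge $a\to b$ has $b\in T$ and one of the following holds: $a\in T$, or another edge from $a$ into $T$ is unselected or carries a different value.

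**Theorem 4** (Path-Specific Counterfactuals). Let $N$ be the set of ancestors of $Y$ in $\mathcal G_\sigma$. The query $P(\tau(Y_\sigma))$ is $\tau$-ID under the interventional AIC if and only if every $\Lambda$-component $S$ of $N$ in $\mathcal G_\sigma$ is non-recanting and has some $A\in\mathbb A$ with $S\subseteq A$ and $cl_A(S)=S$. Closures are taken in $\mathcal G$. ∎

## 4 Learning Abstractions from Data

So far $\tau$ has been given. We now suppose that low-level distributions are available, and ask what they can certify about $\tau$.

### 4.1 Causal Coarsening

The conditional AIC can be checked from observational data. Whether it implies the interventional AIC depends on one graphical pattern.

**Definition 5** (Blind Spot). A c-connected set $S$ is a *blind spot* if some $w\notin S$ has both a child and a bidirected neighbor in $S$, and some $a\in\Lambda\setminus S$ has a child in $S$. The case $a=w$ is allowed. ∎

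To search for a blind spot, it suffices to inspect the c-components of $V\setminus\{a,w\}$ for each pair $(a,w)$.

**Theorem 5** (General Causal Coarsening). Suppose that no $\tau_i$ is constant, and that $\Lambda$ is exactly the set of clusters on which $\tau$ is not one-to-one.

1. If there is no blind spot, every SCM with $P(V)>0$ that satisfies the conditional AIC satisfies the interventional AIC. Its high-level family factorizes over c-components.
2. If there is a blind spot, then for every noisy SCM there are noisy SCMs that violate the interventional AIC, have the same $P(V)$, and have arbitrarily close interventional distributions. ∎

In words, the implication suggested by XB either holds for all positive distributions or fails generically. In the second case, the violators form an open and dense subset of the noisy models satisfying the conditional AIC, where models are compared by their interventional distributions. Replacing the conditional AIC by any other property of $P(V)$ would not help.

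### 4.2 The Coarsest Lossless Abstraction

Thm. 5 concerns all effects, including those that cannot be identified. If we ask only for the identifiable ones, a checkable certificate is available in every diagram.

Suppose that the low-level distributions $Q[A]$, $A\in\mathbb A$, are given and strictly positive. A set is *reachable* if it is obtained from some $A\in\mathbb A$ by repeatedly deleting a sink or passing to a c-component (cf. Richardson et al. 2023). Its c-factor can be computed from the data.

**Definition 6** (Stratified AIC). The function $\tau$ satisfies the *stratified AIC* if, for every c-connected reachable set $D$,

$$\langle Q[D]\rangle_{D\cap De(a)}\ \text{ is invariant in }a\qquad\text{for all }a\notin D.\tag{3}$$
∎

In words, merged values of $a$ must have the same high-level effect within every *low-level* stratum of the non-descendants of $a$. In Ex. 1, $Q[\{X,Y\}]$ depends on whether $R_M=R_X$, so Eq. 3 fails for $a=M$. Summing over $R_X$ had concealed this dependence.

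Call $\tau$ *lossless* if, for every classically identifiable effect, $P(\tau(Y)\mid do(x))$ depends only on $\tau(x)$ and is returned by the classical algorithm (Alg. 1 with $\Lambda=\emptyset$) applied to the high-level data. Let $\tau^B$ be the identity on the clusters in $B$ and equal to $\tau$ elsewhere.

**Theorem 6** (Coarsest Lossless Abstraction).

1. The stratified AIC holds if and only if $\tau^B$ is lossless for every set $B$ that is ancestral in $V$. In particular, it implies that $\tau$ is lossless.
2. The AIC implies the stratified AIC.
3. Let $\lambda=(\lambda_i)$ be any labels that the abstraction must retain. Among the functions that refine $\lambda$ and satisfy the stratified AIC, there is a unique coarsest one, $\tau^*$, up to renaming of values. Alg. 2 computes it. ∎

> **Algorithm 2: Constructing $\tau^*$.**
>
> Visit the clusters $a$ in reverse topological order. Merge two values of $a$ exactly when they have the same label $\lambda_a$ and, for every c-connected reachable $D\not\ni a$, give the same function $\langle Q[D]\rangle_{D\cap De(a)}$ of the remaining variables. The lumping uses the functions $\tau_i^*$ already constructed.

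Thus $\tau^*$ compresses at least as much as any label-preserving abstraction that satisfies the AIC, and computing it requires no knowledge of the mechanisms. The restriction to one-to-one representations in XB's Prop. 5 is unnecessary for identifiable causal effects.

## 5 Conclusions

We determined which causal effects and path-specific counterfactuals can be inferred when variables are compressed and their interventions remain unambiguous. The table summarizes the results.

| Condition | Stated in terms of | Consequence |
|---|---|---|
| AIC (XB) | Unobserved mechanisms | Classical identification |
| Interventional AIC (Secs. 2–3) | Experiments with high-level outcomes | Exactly R1–R3 and Alg. 1 |
| Conditional AIC (Sec. 4.1) | Observational distribution | Implies the interventional AIC iff there is no blind spot |
| Stratified AIC (Sec. 4.2) | Available low-level distributions | Classical identification of effects, with a unique coarsest $\tau$ |

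Our results concern exact distributions on finite domains, and Alg. 2 may inspect exponentially many sets. Finite-sample guarantees, the inequality constraints on high-level families, and counterfactuals beyond edge interventions are not treated here.

## A Proofs

### A.1 Proofs of Sec. 2

**Lemma 1** (Factorization). Suppose that, for each $\Lambda$-component $T$ of $S$, the function $\langle Q[T]\rangle_T$ is invariant in every cluster. Then $\langle Q[S]\rangle_S=\prod_T\langle Q[T]\rangle_T$.

*Proof.* Choose a $\Lambda$-component $T$ with no arc to $R=S\setminus T$. No bidirected edge joins $T$ and $R$, so $Q[S]=Q[R]\,Q[T]$. A member of $T$ with a child in $R$ lies outside $\Lambda$, so $Q[R]$ is invariant in every member of $T$. Hence $\langle Q[S]\rangle_T=Q[R]\,\langle Q[T]\rangle_T$. The second factor is invariant in every member of $R$, so lumping $R$ gives $\langle Q[R]\rangle_R\,\langle Q[T]\rangle_T$. The $\Lambda$-components of $R$ are the remaining ones of $S$, and induction finishes the proof. ∎

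We next solve R1–R3. For $\Lambda$-connected $T$, let $W_T$ be the vector space of real functions of $h_{T\cup pa(T)}$ that sum to zero over $h_j$ for each sink $j$ of $T$. Let $Q_0$ denote the c-factors of an SCM $\mathcal M_0$ on the high-level domains. For $c=(c_T)\in\prod_TW_T$, define

$$\Phi(c)[S]=\sum_{\mathcal T}Q_0\Big[S\setminus\bigcup\mathcal T\Big]\prod_{T\in\mathcal T}c_T.\tag{4}$$

The sum is over collections $\mathcal T$ of pairwise disjoint $\Lambda$-connected subsets of $S$, including the empty collection.

**Lemma 2** (Coordinates). The map $\Phi$ is a bijection onto the real solutions of R1–R3. Both $\Phi$ and its inverse are polynomial, and $\Phi(0)=Q_0$.

*Proof.* The family $\Phi(c)$ satisfies R1 by construction. For R2, let $j$ be a sink of $S$. In each term of Eq. 4, only the factor whose set contains $j$ involves $h_j$. If that factor is some $c_T$, the term sums to zero. Otherwise, Fact 1 turns it into the corresponding term of $\Phi(c)[S\setminus\{j\}]$. For R3, each $\Lambda$-connected subset of $S$ lies in one $\Lambda$-component, and $Q_0$ factorizes across $\Lambda$-components by Fact 1. The sum in Eq. 4 therefore factorizes.

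Conversely, let $q$ satisfy R1–R3. We determine $c$ by induction on $|S|$. Suppose that the $c_T$ with $|T|<|S|$ have been chosen so that $q$ and $\Phi(c)$ agree on smaller sets. If $S$ is not $\Lambda$-connected, they agree on $S$ by R3. Otherwise, let $c'$ consist of the coordinates chosen so far, with all others zero. Agreement on $S$ holds exactly when
$$c_S=q[S]-\Phi(c')[S].$$
Both $q$ and $\Phi(c')$ satisfy R1 and R2, and they agree on each $S\setminus\{j\}$. Hence $c_S\in W_S$. The recursion is polynomial in $q$. ∎

The key construction realizes the coordinates $c_T$ in a low-level SCM. Call an edge *eligible* if it is bidirected or leaves a cluster in $\Lambda$. A *gadget* $g$ consists of

- a nonempty set $T_g$;
- a set $E_g$ of eligible edges inside $T_g$ whose arcs make $T_g$ strongly connected;
- functions $\varphi_{g,i}(h_i,h_{pa(i)})$ for $i\in T_g$, each summing to zero over $h_i$.

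Its *weight* is $\prod_{i\in T_g}\varphi_{g,i}$, which belongs to $W_{T_g}$.

**Lemma 3** (Realization). Let $\mathcal M_0$ be noisy.

1. Given a fixed number of gadgets whose functions are sufficiently small, there is a noisy invariant pair with $q=\Phi(c)$, where $c_T$ is the sum of the weights of the gadgets on $T$.
2. If all $|\mathcal H_i|\ge2$, every sufficiently small $c$ arises in this way, with each $E_g$ containing all eligible edges inside $T_g$.

If $\Lambda=\emptyset$, the resulting SCM has the same domains as $\mathcal M_0$.

*Proof.* (1) For each gadget $g$ and edge $e\in E_g$, introduce a sign $s_{g,e}\in\{\pm1\}$. If $e$ is bidirected, the sign is a new uniform exogenous variable shared by the endpoints. If $e=(a\to b)$, it is an extra coordinate of the low-level value of $a$, which $\tau_a$ discards. This is allowed because $a\in\Lambda$.

Let $d_i$ be the number of extra coordinates of cluster $i$. Let $s_{g,i}$ be the product of the signs $s_{g,e}$ over the edges $e\in E_g$ incident to $i$. Using private noise, let cluster $i$ draw its low-level value with probabilities

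$$2^{-d_i}\Big(k_i(h_i\mid h_{pa(i)},u)+\sum_{g:\,i\in T_g}\varphi_{g,i}\,s_{g,i}\Big),\tag{5}$$

where $k_i$ is the kernel of $\mathcal M_0$. These probabilities sum to one, and they are bounded below when the $\varphi_{g,i}$ are small. They involve only the parents of $i$ and exogenous variables available to $i$. We obtain a noisy SCM compatible with $\mathcal G$.

Now $\langle Q[S]\rangle_S$ is the product over $i\in S$ of the parentheses in Eq. 5, averaged over the exogenous variables and, uniformly, over the extra coordinates of $S$. Expand this product. In a given term, let $J_g\subseteq S\cap T_g$ be the set of clusters that contribute the summand of gadget $g$.

Suppose that $J_g$ is neither empty nor all of $T_g$. By strong connectivity, some $e\in E_g$ gives an arc from $a\in J_g$ to $b\in T_g\setminus J_g$. The sign $s_{g,e}$ occurs exactly once in the term. It is averaged over, since it is either exogenous or a coordinate of $a\in S$. The term therefore vanishes.

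In every remaining term, the gadgets used occupy disjoint subsets of $S$, and each sign occurs twice or not at all. The signs cancel. By Eq. 1, the remaining kernels $k_i$ average to $Q_0$ of the unused part of $S$. The total is Eq. 4. It involves no extra coordinate of an intervened cluster, so the interventional AIC holds.

(2) The space $W_T$ is a tensor product. It therefore has a basis of functions $\prod_{a\in T\cup pa(T)}\rho_a(h_a)$ in which $\rho_j$ sums to zero for each sink $j$ of $T$. For each $i$, fix a nowhere-zero function $\theta_i(h_i)$ with sum zero.

Start with $\varphi_i=\rho_i$ at the sinks and $\varphi_i=\theta_i$ at the other members of $T$. For each non-sink $a\in T$, multiply the function of one child in $T$ by $\rho_a/\theta_a$. For each $a\in pa(T)\setminus T$, multiply the function of one child in $T$ by $\rho_a$. The result is a gadget whose weight is the basis element. To scale the weight by $t$, multiply every $\varphi_i$ by $|t|^{1/|T|}$ and one of them by the sign of $t$. ∎

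**Proof of Theorem 1.** R1 and R2 follow from Fact 1 by lumping, and R3 is Lemma 1. By Lemma 2, a solution close to $Q_0$ equals $\Phi(c)$ with $c$ small, and Lemma 3 realizes it. If a polynomial $p$ vanishes on all invariant pairs, then $p\circ\Phi$ vanishes near $0$ and hence identically. By Lemma 2, $p$ vanishes on every solution. ∎

**Proof of Theorem 2.** (1 ⇒ 2) Choose a representative $r_i(h_i)$ of each high-level value, and define $f_i^H(h_{pa(i)},u)=\tau_i(f_i(r(h)_{pa(i)},u))$. Let $T$ be $\Lambda$-connected. By condition 1, each member of $T$ with a child in $T$ lies outside $\Lambda$. Lumping $T$ in Eq. 1 at $v=r(h)$ therefore changes no argument of any $f_i$ with $i\in T$. This gives
$$q[T](h)=\mathbb E\prod_{i\in T}\mathbf 1\{f_i^H(h_{pa(i)},U)=h_i\}.$$
Both $q$ and the c-factors of this SCM satisfy R3, so they agree on all sets.

(2 ⇒ 3) This is immediate.

(3 ⇒ 1) Suppose that $a\in\Lambda$ and $a\to b$ lies inside a $\Lambda$-component $T$. Take all $\mathcal H_i=\{\pm1\}$, let $\mathcal M_0$ consist of independent fair signs, and let $\pi(h)$ be the product of $h_j$ over the sinks of $T$. For small $\delta>0$, Lemma 3 with $c_T=2^{-|T|}\delta\pi$ realizes
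$$q[S]=2^{-|S|}\big(1+\delta\,\pi\,\mathbf 1\{T\subseteq S\}\big).$$
No $q[S]$ depends on $h_a$, since $a$ is not a sink of $T$.

Append to cluster $a$ an independent bit that equals $1$ with probability $1-\eta$ and that no mechanism reads. Redefine $\tau_a$ to return only this bit. The pair remains invariant. At a point where the new bit and $\pi$ both equal $1$,
$$q[T]=(1-\eta)(1+\delta)\,2^{1-|T|}>2^{1-|T|}=q[T\setminus\{a\}]$$
for small $\eta$. By Eq. 1, the c-factors of an SCM with any diagram satisfy $Q[T]\le Q[T\setminus\{a\}]$. So condition 3 fails. ∎

### A.2 Proofs of Sec. 3

Note first that $cl_A(S)$ is the largest set $T$ with $S\subseteq T\subseteq A$ that is $\Lambda$-connected and satisfies $An_T(S)=T$. Indeed, every such set survives each step of Def. 4, and the final set has both properties.

**Proof of Theorem 3.** *Soundness.* Repeated use of R2 computes $q[B]$ from $q[T]$ whenever $B$ is ancestral in $T$. In particular, the effect equals $\sum_{h_{N\setminus Y}}q[N]$, and R3 justifies line 4.

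Each $\Lambda$-component of $T_{\le i}$ lies in one $\Lambda$-component $C$ of $T$. Hence R3 gives $q[T_{\le i}]=\prod_Cq[C_{\le i}]$, and likewise for $T_{<i}$. For $i\in C$, the ratio in Eq. 2 is therefore $q[C_{\le i}]/q[C_{<i}]$, and the product telescopes. Both kinds of step preserve strict positivity.

*Completeness.* Let $S$ be a $\Lambda$-component of $N$ that violates the criterion. Take all $\mathcal H_i=\{\pm1\}$. For each $a\in N\setminus Y$, choose a child $\nu(a)\in N$. For $i\in N$ and $B\subseteq N$, put
$$\chi_i=h_i\prod_{a:\,\nu(a)=i}h_a,\qquad \chi_B=\prod_{i\in B}\chi_i.$$
The map $h_N\mapsto(\chi_i)_{i\in N}$ is triangular in a topological order, so it is a bijection. Also $\chi_N=\prod_{y\in Y}h_y$, because each $h_a$ with $a\in N\setminus Y$ occurs twice.

Let $\mathcal M_0$ have no confounding, with $k_i=\frac12(1+\frac12\chi_i)$ for $i\in N\setminus S$ and $k_i=\frac12$ otherwise. Then $Q_0[B]=\prod_{i\in B}k_i$.

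Let $\mathcal P$ consist of $S$ and the sets $cl_A(S)$ with $S\subseteq A\in\mathbb A$. Define $m_S=1$ and, for the other $T\in\mathcal P$,
$$m_T=-\sum_{T'\in\mathcal P,\ T'\subsetneq T}m_{T'}.$$
Set $c_T=\delta\,m_T\,\chi_S\,Q_0[T]$ for $T\in\mathcal P$, and set all other coordinates to zero.

We check that $c_T\in W_T$. It depends only on $h_{T\cup pa(T)}$. Every sink $j$ of $T$ lies in $S$, since $An_T(S)=T$. Since $j$ has no child in $T$ and $k_j=\frac12$, the variable $h_j$ occurs in $c_T$ only through $\chi_j$. The sum over $h_j$ is therefore zero.

For small $\delta>0$, Lemma 3 realizes $c$. All members of $\mathcal P$ contain $S$, so no two are disjoint, and Eq. 4 becomes

$$q[B]=Q_0[B]\Big(1+\delta\,\chi_S\sum_{T\in\mathcal P,\ T\subseteq B}m_T\Big).\tag{6}$$

Let $A\in\mathbb A$. If $S\not\subseteq A$, the sum in Eq. 6 is empty. If $S\subseteq A$, a member of $\mathcal P$ lies in $A$ exactly when it lies in $cl_A(S)$, by maximality of the closure. Since $cl_A(S)\ne S$, the sum is zero by the definition of $m$. Thus $q[A]=Q_0[A]>0$ for every $A\in\mathbb A$.

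The only member of $\mathcal P$ inside $N$ is $S$, since $S$ is a $\Lambda$-component of $N$. Summing in the coordinates $\chi_i$ gives
$$\mathbb E\Big[\prod_{y\in Y}h_y\ \Big|\ do(x)\Big]=\sum_{h_N}\chi_N\,Q_0[N]\,(1+\delta\chi_S)=\delta\,2^{-|N\setminus S|}.$$
In $\mathcal M_0$, this expectation is $0$. So $\mathcal M_0$ matches the data and gives the wrong effect. It is also an invariant pair under the identity map, so the effect is not $\tau$-ID. ∎

**Proof of Theorem 4.** *Soundness.* The intervened model is an SCM compatible with $\mathcal G_\sigma$. By Eq. 1, its c-factor on a non-recanting set $S$ is $Q[S]$ with the assigned values substituted for the corresponding parents. Lumping $S$ gives $q[S]$ with the high-level values substituted, which is invariant in every cluster. By Lemma 1 applied in $\mathcal G_\sigma$, the distribution of $\tau(N_\sigma)$ is the product of these factors. Each $S$ is also $\Lambda$-connected in $\mathcal G$, so line 3 of Alg. 1 computes $q[S]$.

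*Completeness.* We first evaluate the model of Lemma 3 under $\sigma$. Terms in which some $J_g$ is a nonempty proper subset of $T_g$ vanish as before. If $J_g=T_g$ and $E_g$ contains a selected edge $a\to b$, then $b$ reads a constant in place of the sign produced by $a$. That sign occurs once, and this term vanishes too. Every other gadget contributes its weight, with assigned values substituted along the selected edges.

Let $S$ violate the criterion. Define $\chi_i$ and $\mathcal M_0$ as in the previous proof, choosing the children $\nu(a)$ in $\mathcal G_\sigma$. Then $\sigma$ affects neither the $\chi_i$ nor the $k_i$. If the query needs more distinct values, we pad the high-level domains with independent bits that no mechanism reads.

*Case 1: $S$ is non-recanting.* Use the coordinates $c_T$ of the previous proof. Realize $c_S$ by one gadget with $\varphi_i=\frac12\delta^{1/|S|}\chi_i$, and the others as in Lemma 3(2). The data again equal those of $\mathcal M_0$. No selected edge lies inside $S$, so $\sigma$ does not affect the gadget on $S$. Any larger $T\in\mathcal P$ inside $N$ is $\Lambda$-connected in $\mathcal G$ but not in $\mathcal G_\sigma$. It therefore contains a selected eligible edge, and its gadgets contribute nothing. The expectation of $\chi_N$ is again $\delta\,2^{-|N\setminus S|}$, whereas it is $0$ in $\mathcal M_0$.

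*Case 2: $S$ is recanting.* Let $a\to b$ be a selected edge that witnesses this. Put $b'=a$ if $a\in S$. Otherwise, let $a\to b'$ be the other edge in the definition. Give $a$ an additional high-level sign $\xi$, which is uniform and unread in $\mathcal M_0$. Let the value assigned to $a\to b$ have $\xi=1$, and let any different value assigned to an edge from $a$ have $\xi=-1$.

Use two gadgets on $S$, both with the eligible edges of $\mathcal G_\sigma$ inside $S$ and with $\varphi_i=\delta\chi_i$. In the first, multiply $\varphi_b$ by $\xi$. In the second, multiply $\varphi_{b'}$ by $-\xi$. The weights cancel, so $q=Q_0$.

Under $\sigma$, the weights sum to $\delta^{|S|}\chi_S(1-\xi')$. Here $\xi'=-1$ if $a\to b'$ is a selected edge. Otherwise $a\in N$, and $\xi'$ is the natural value of $\xi$, which is summed over and occurs in no other factor. In both cases, the expectation of $\chi_N$ is a positive multiple of $\delta^{|S|}$, whereas it is $0$ in $\mathcal M_0$. ∎

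### A.3 Proofs of Sec. 4

**Lemma 4.** If every c-component $D$ of $S$ satisfies Eq. 3, then $\langle Q[S]\rangle_S=\prod_D\langle Q[D]\rangle_D$, and each factor is invariant in every cluster.

*Proof.* Further lumping preserves invariance in $a$, which gives the second claim. For the first, number the clusters in a topological order. We show by downward induction on $m$ that
$$\langle Q[S]\rangle_{S_{>m}}=\prod_D\langle Q[D]\rangle_{D_{>m}}.$$
For $m=n$, this is Fact 1. If $m\notin S$, the step from $m$ to $m-1$ changes nothing. Otherwise, every factor with $m\notin D$ is invariant in $m$ by Eq. 3, since $D\cap De(m)\subseteq D_{>m}$. Lumping $m$ therefore acts only on the factor whose set contains $m$. The case $m=0$ is the claim. ∎

**Proof of Theorem 5.** (1) By Lemma 4, it suffices to verify Eq. 3 for every c-connected set $S$ and every $a\notin S$. This is trivial unless $a\in\Lambda$ has a child in $S$, so assume that it does. Let $D$ be the c-component of $V$ containing $S$.

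If $a\in D$, the c-component of $D\setminus\{a\}$ containing $S$ is a blind spot with $w=a$. So $a\notin D$. If some $w\in D\setminus S$ has a child in $S$, the c-component of $D\setminus\{w\}$ containing $S$ is a blind spot. So $S$ is ancestral in $D$, and $Q[S]=\sum_{v_{D\setminus S}}Q[D]$.

Choose a topological order in which $De(a)$ comes last. Eq. 2, applied on the low level with $\Lambda=\emptyset$, gives
$$Q[D]=\prod_{i\in D}P(v_i\mid v_{<i}).$$
Lump the members of $D\cap De(a)$ in reverse order. By the conditional AIC, each of their factors in turn becomes a function of $\tau(v)$ alone, and so passes through the subsequent sums. The other factors precede $a$ and do not involve $v_a$. Thus $\langle Q[D]\rangle_{D\cap De(a)}$ is invariant in $a$. Now sum out $D\setminus S$, using high-level values for the descendants of $a$ and low-level values for the rest. This gives Eq. 3 for $S$.

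(2) Let $(S,w,a)$ be as in Def. 5. We may assume that the given SCM satisfies the interventional AIC. We apply Lemma 3 on the low-level domains, with this SCM as $\mathcal M_0$ and with $\emptyset$ in place of $\Lambda$. In this proof, reachability is from $V$.

Every reachable set containing $S$ contains $w$. Indeed, as long as $S$ is present, $w$ is not a sink and lies in the same c-component as $S$. In particular, $S$ is not reachable.

Let $\rho(v_a)$ distinguish two values that $\tau_a$ merges. For each $i\in S$, let $\theta_i(v_i)$ have total sum zero and a nonzero sum over some fiber of $\tau_i$. Put $c_S=\rho\prod_{i\in S}\theta_i\in W_S$. We choose $c_R$ for the c-connected reachable sets $R\supseteq S$, leaving all other coordinates zero, so that
$$\Delta[R]:=\sum_{T\subseteq R}c_T\,Q[R\setminus T]$$
vanishes for every reachable $R$. We proceed by induction on $|R|$.

- If $S\not\subseteq R$, every term is zero.
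- If $S\subseteq R$ and $R$ is not c-connected, let $C$ be its c-component containing $S$. Then $\Delta[R]=\Delta[C]\,Q[R\setminus C]=0$.
- Otherwise, put $c_R=-\sum_{T\subsetneq R}c_T\,Q[R\setminus T]$. For a sink $j$ of $R$, the calculation for R2 in Lemma 2 gives $\sum_{v_j}c_R=-\Delta[R\setminus\{j\}]=0$. So $c_R\in W_R$.

All the sets used contain $S$. For small $\delta\ne0$, Lemma 3 therefore gives a noisy SCM with c-factors $Q+\delta\Delta$. Its observational distribution is unchanged, since $\Delta[V]=0$. However, $\langle\Delta[S]\rangle_S=\langle c_S\rangle_S$ is not invariant in $a$, so the interventional AIC fails. ∎

**Proof of Theorem 6.** (1) Assume the stratified AIC. By Lemma 4, $q[R]$ is well defined and factorizes over c-components whenever the c-components of $R$ are reachable. This includes all reachable sets. For a classically identifiable effect, it also includes $N$, by Thm. 3 with $\Lambda=\emptyset$. The soundness proof of Alg. 1 with $\Lambda=\emptyset$ uses factorization only on $N$ and on initial segments of reachable sets, which are themselves reachable. Its remaining steps are marginalizations, which commute with lumping. So $\tau$ is lossless.

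If $B$ is ancestral, $\tau^B$ also satisfies the stratified AIC. For $a\in B$ the condition is trivial. For $a\notin B$ it is unchanged, since $De(a)\cap B=\emptyset$. Hence $\tau^B$ is lossless.

Conversely, let $D$ be c-connected and reachable, and let $a\notin D$. The effect of $V\setminus D$ on $D$ is $Q[D]$, which is identifiable. Take the ancestral set $B=V\setminus De(a)$. Under $\tau^B$, this effect becomes $\langle Q[D]\rangle_{D\cap De(a)}$, and losslessness makes it invariant in $a$.

(2) The function in Eq. 3 is the probability, under $do(v_{V\setminus D})$, of an event that involves only low-level values of non-descendants of $a$ and high-level values of its descendants. Fix $u$, and replace $v_a$ by a value with the same image. No non-descendant changes. By the AIC and induction along a topological order, no high-level value changes either. The probability is therefore the same.

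(3) By construction, $\tau^*$ refines $\lambda$ and satisfies Eq. 3. Let $\tau$ be any function with these properties. We show in reverse topological order that $\tau_a$ refines $\tau_a^*$. By induction, $\tau$ refines $\tau^*$ on $D\cap De(a)$ for every $D\not\ni a$. Each value of the $\tau^*$-lumped c-factor is therefore a sum of values of the $\tau$-lumped one, all at the same $v_a$. Two values merged by $\tau_a$ thus have the same label and the same $\tau^*$-lumped c-factors, so Alg. 2 merges them. ∎

## B Background and Related Work

**Abstractions.** Anand et al. (2023) show that the do-calculus remains sound and complete when variables are clustered and no values are merged. Nykänen et al. (2026) study when such clustering preserves identifiability. Schooltink and Zennaro (2024) relate C-DAGs to interventionally consistent abstractions with bijective value maps. In our notation, these results concern $\Lambda=\emptyset$.

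The closest works are XB, who merge values under the full AIC, and Xia and Bareinboim (2025), who assume no invariance. The latter define a high-level intervention by drawing its implementation conditionally on the parents and confounders, and they enlarge the diagram accordingly. In Ex. 1, such an intervention keeps the drug matched to the strain, so it describes a different quantity from the one measured by a trial of any fixed drug. We keep the ordinary meaning of an intervention. As shown after Thm. 1, the resulting constraints are in general not those of any diagram.

**Versions of treatment.** Spirtes and Scheines (2004) raised the problem of ambiguous manipulations. VanderWeele and Hernán (2013) observed that the choice of version can itself be confounded with the outcome, which is the mechanism behind Ex. 1. Thms. 1–4 determine the consequences in an arbitrary diagram when versions are irrelevant to the high-level outcome of every intervention.

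**Coarsening.** The Causal Coarsening Theorem of Chalupka, Perona, and Eberhardt (2015) concerns one cause and one effect, with genericity measured in a particular parametrization. Thm. 5 treats all diagrams and holds the observational distribution fixed. Alg. 2 adapts the partition refinement used in model minimization (Givan, Dean, and Greig 2003) to identifiable c-factors. Hoessly (2024) studies lumping in Bayesian networks without latent confounding.

**Techniques.** Alg. 1 follows the pattern of Tian and Pearl (2002), with $\Lambda$-components in place of c-components. Rahman and Kocaoglu (2024) also merge c-components along cycles, for the different purpose of modular training. Parity constructions are standard in completeness proofs (Shpitser and Pearl 2006). The idea of proving algebraic completeness by perturbing a simple model is taken from Evans (2018), and Eq. 4 has the form of a polymer expansion (Gruber and Kunz 1971). The new ingredient is Lemma 3, which stores signs in the discarded coordinates so that they cancel exactly on $\Lambda$-connected sets.
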